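# ON METRIC AND GEODESIC TRANSFORMS OF $\phi$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

This paper determines which $\phi$-divergences can be made into metrics on the set of all probability measures on a nontrivial measurable space. The generator $\phi$ is only assumed to be convex and strictly convex at 1. Some power of the divergence is a metric if and only if the divergence is symmetric and $\phi$ is finite and Hölder at 0 and doubling at 1. Every metric power with exponent $1/p\le 1$ agrees, within an absolute factor, with an explicit $L_p$-distance. Finally, the only intrinsic metrics that are nondecreasing functions of a $\phi$-divergence are the multiples of the total variation and of the Fisher–Rao distance.

*Keywords:* metric divergences, Kafka condition, total variation, Hellinger divergence, Matusita distance, Fisher–Rao distance, intrinsic metrics

*AMS Subject Classification:* 94A17, 62B10, 54E35, 46B85

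## 1. INTRODUCTION

Let $\mathbb P$ be the set of all probability measures on a measurable space $(\mathcal X,\mathcal A)$ with $\mathcal A\ne\{\emptyset,\mathcal X\}$. Let $\phi$ be a convex function on $(0,\infty)$ which vanishes at 1 and is affine on no neighborhood of 1. If $P,Q\in\mathbb P$ have densities $f,g$ with respect to a $\sigma$-finite measure $\mu$, their $\phi$-divergence is

$$D_\phi(P,Q)=\int d(f,g)\,d\mu,\qquad d(x,y)=y\,\phi(x/y).\tag{1}$$

We put $\phi^*(t)=t\phi(1/t)$, define $\phi(0)$ and $\phi^*(0)$ as limits, and set $d(x,0)=x\phi^*(0)$ and $d(0,0)=0$. Adding a multiple of $t-1$ to $\phi$ does not change (1), so we always normalize $\phi$ by

$$\phi'_+(1)=-\phi'_-(1)=\kappa\ge0 .\tag{2}$$

Then $\phi(t)\ge\kappa|t-1|$, and $\phi^*$ also satisfies (2). We ask when

$$\varrho(P,Q)=h\big(D_\phi(P,Q)\big)\tag{3}$$

is a metric for a nondecreasing function $h$, and which metrics arise in this way. Metrics are finite-valued. The classical choice is $h(u)=u^\pi$. Throughout, $\pi$ denotes an exponent and $p=1/\pi$.

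We shall use the following standard properties (see [15, 20]).

**(a)** *Range.* We have $0\le D_\phi\le\phi(0)+\phi^*(0)$. The lower bound is attained only for $P=Q$, and the upper bound is attained for mutually singular measures. The function $h$ in (3) is considered on this range.

**(b)** *Symmetry.* We have $D_{\phi^*}(P,Q)=D_\phi(Q,P)$. Under (2), the divergence is symmetric if and only if $\phi^*=\phi$ (see Theorem A.1). In that case $\phi$ is positive and strictly decreasing on $[0,1)$.

**(c)** *Monotonicity and finite approximation.* Restricting $P,Q$ to a finite measurable partition does not increase $D_\phi$, and the supremum over all such partitions is $D_\phi(P,Q)$.

**(d)** *Reduction to a segment.* Let $P_0,P_1$ be mutually singular, with $P_0(A)=0$ and $P_1(A)=1$. Such pairs exist, for example among the Dirac measures. The mixtures $P_x=(1-x)P_0+xP_1$, $0\le x\le1$, satisfy

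$$D(x,y):=D_\phi(P_x,P_y)=d(x,y)+d(1-x,1-y).\tag{4}$$

The map $R\mapsto P_{R(A)}$ fixes these mixtures and, by (c), does not increase $D_\phi$.

A metric $\varrho$ is called *intrinsic* if for all $P,Q$ and $\eta>0$ there is $R$ with

$$\max\{\varrho(P,R),\varrho(R,Q)\}\le\tfrac12\varrho(P,Q)+\eta .\tag{5}$$

Every metric defined as an infimum of lengths of curves has this property. A *geodesic* is an isometric image of a compact interval. Two nonnegative functions are *equivalent*, written $\asymp$, if each is at most a constant multiple of the other.

**Example 1.** For $0<\pi\le1$ the function $\phi(t)=|1-t^\pi|^p$ gives the *Matusita distance*

$$M_\pi(P,Q)=D_\phi(P,Q)^\pi=\|f^\pi-g^\pi\|_{L_p(\mu)}.$$

The *total variation* $V=M_1$ is intrinsic, since segments are geodesics. The Hellinger distance $M_{1/2}$ becomes intrinsic after an increasing transformation, which gives (up to a constant factor) the *Fisher–Rao distance*

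$$F(P,Q)=\arccos\int\sqrt{fg}\,d\mu=2\arcsin\big(M_{1/2}(P,Q)/2\big).$$

Indeed, the great circle arc from $\sqrt f$ to $\sqrt g$ in $L_2(\mu)$ consists of nonnegative functions.

Our starting point is the paper of Vajda [20], which stresses the problem of selecting the $\phi$-divergences with a metric power and exhibits a one-parameter class of them. Here this problem is solved for arbitrary $\phi$. We also show that $V$ and $F$ are, up to scale, the only intrinsic metrics of the form (3).

## 2. METRIC AND INTRINSIC DIVERGENCES

We first recall what is known. Csiszár [4] found that $\phi(0)<\infty$ is necessary for a power of a symmetric $\phi$-divergence to be a metric. Kafka, Österreicher and Vincze [12] proved that, for $\phi^*=\phi$ and $0<\pi\le1$, the *Kafka condition*

$$\frac{(1-t^\pi)^{1/\pi}}{\phi(t)}\quad\text{is nonincreasing on }(0,1)\tag{6}$$

is sufficient for $D_\phi^\pi$ to be a metric. They also bounded the possible exponents when $\phi$ behaves like a power at 0 and at 1.

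Condition (6) was applied in [18, 19, 20] to successively larger parts of the class

$$\phi_\alpha(t)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[(t^{1/\alpha}+1)^\alpha-2^{\alpha-1}(t+1)\Big].\tag{7}$$

With its limits at $\alpha=0,1$, this class contains multiples of the total variation and of the Le Cam, Hellinger and Jensen–Shannon divergences. For the last of these see also [6], and see [17] for the optimality of the exponent $1/2$. Fuglede and Topsøe [7, 8] embedded several such metrics isometrically in Hilbert space by means of the spirals $x\mapsto x^{1/2+i\tau}$.

Two rigidity results are known. The divergence itself is a metric only if it is a multiple of $V$ ([13], reproved in [20]). De Ponti [5] studied the kernel $d^\pi$ on the half-line $[0,\infty)$. He wrote its triangle inequality in the form (9) below, and showed in the proof of his Theorem 4 that it is a geodesic metric there only for the Matusita functions.

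These results leave a gap between Csiszár's necessary condition and the sufficient condition (6). The first theorem closes it.

**Theorem 1.**

**(i)** There is a strictly increasing $h$ with $h(0+)=0$ for which $h(D_\phi)$ is a metric on $\mathbb P$ if and only if $\phi^*=\phi$ and $\phi(0)<\infty$. In that case $h$ can be chosen continuous and concave.

**(ii)** The following conditions are equivalent.

1. $D_\phi^\pi$ is a metric on $\mathbb P$ for some $\pi>0$.
2. We have $\phi^*=\phi$ and $\phi(0)<\infty$, and there are constants $C,\gamma>0$ such that
$$\phi(0)-\phi(t)\le Ct^\gamma\quad\text{and}\quad\phi(t^2)\le C\phi(t)\qquad\text{for }0<t<1.\tag{8}$$
3. We have $\phi^*=\phi$, and (6) holds for some $\pi\in(0,1]$.

**(iii)** Let $\phi^*=\phi$, $\phi(0)<\infty$ and $0<\pi\le1$. If $D_\phi^\pi$ is a metric for a three-point space, then it is a metric for every measurable space. If $\phi$ is differentiable at 1, then $D_\phi^\pi$ is a metric on $\mathbb P$ if and only if

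$$\phi(st)^\pi\le\phi(s)^\pi+s^\pi\phi(t)^\pi\qquad\text{for }s,t\in[0,1].\tag{9}$$

We call the two inequalities in (8) the *Hölder* and the *doubling* condition. The second also occurs, for a different problem, in [14].

Theorem 1 shows that metrics of the form (3) are plentiful. Intrinsic ones are not.

**Theorem 2.**

**(i)** Let $h$ be nondecreasing and let $\varrho=h(D_\phi)$ be a metric on $\mathbb P$. The following conditions are equivalent.

1. The metric $\varrho$ is intrinsic.
2. At least one pair of mutually singular measures is joined by a geodesic.
3. For some constants $c,c'>0$, either
$$\phi(t)=c\,|t-1|\ \text{ and }\ \varrho=c'V,\qquad\text{or}\qquad\phi(t)=c\,(\sqrt t-1)^2\ \text{ and }\ \varrho=c'F.$$

**(ii)** Let $\phi^*=\phi$ and $\phi(0)<\infty$. Some nondecreasing function of $D_\phi$ is equivalent to an intrinsic metric on $\mathbb P$ if and only if $\phi(t)\asymp(1-t)^p$ on $[0,1]$ for some $p\ge1$. In that case $D_\phi^{1/p}\asymp M_{1/p}$.

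**Remark 1.** The result of [13] is the case $h(u)=u$ of part (i). Indeed, if $D_\phi$ is a metric, then by convexity $R=(P+Q)/2$ satisfies (5).

Part (i) may also be compared with Čencov's characterization of the Fisher metric [3]. There a Riemannian structure is assumed. Here the form (3) is assumed instead, with no differentiability of $\phi$ and no continuity of $h$.

**Example 2.** Csiszár's condition does not suffice for a metric power, and neither inequality in (8) implies the other. Consider the mixture

$$\phi=\sum_{j\ge3}2^{-j}\phi_j/\phi_j(0)$$

of the functions (7), each of which has a metric power. The power mean inequality gives $\phi_j(t)/\phi_j(0)\le\frac43(1-\sqrt t)^2$, and $\phi_3''(1)>0$. Hence $\phi(t)\asymp(1-\sqrt t)^2$, and $\phi$ is doubling. But for every $j\ge3$ we have $\phi(0)-\phi(t)\ge c_jt^{1/j}$ near 0, with $c_j>0$. So no power of $D_\phi$ is a metric.

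The function $\exp(-2/(1-t))$ on $[0,1)$, extended by $\phi(1)=0$ and $\phi^*=\phi$, is convex and Hölder but not doubling.

**Example 3.** It is remarked in [20] that the divergences

$$D_\phi\big(P,\tfrac{P+Q}2\big)+D_\phi\big(Q,\tfrac{P+Q}2\big)$$

usually have no metric power, the Jensen–Shannon divergence being exceptional. Their generator is

$$\frac{1+t}{2}\Big[\phi\Big(\frac{2t}{1+t}\Big)+\phi\Big(\frac{2}{1+t}\Big)\Big].$$

It satisfies (8) whenever $0<\phi''(1)<\infty$ and $\phi$ is finite and Hölder at 0. Thus a metric power exists for all these $\phi$, including the generators of all power divergences of positive order.

**Example 4.** The exponent in condition 3 of Theorem 1(ii) may have to be smaller than the one in condition 1. Let

$$\phi(t)=\tfrac52(1-\sqrt t)^2+\tfrac12|1-t^{1/2+i}|^2=3(1-\sqrt t)^2+\sqrt t\,(1-\cos\ln t).$$

Then $\phi''(t)=\frac54t^{-3/2}(1+\cos\ln t)\ge0$. The first expression shows that $D_\phi^{1/2}$ is an $L_2$-distance. The second shows that (6) fails for $\pi=1/2$.

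## 3. SUPPLEMENT AND PROOFS OF THEOREMS 1 AND 2

The next theorem describes the metrics found in Theorem 1(ii). Up to an absolute factor, all of them have a spiral representation of the kind known from [7, 8] in the Hilbertian case. For a finite measure $\nu$ on $[0,\infty)$ put

$$\Delta_\nu(P,Q)=\Big(\iint\big|f^{\pi+i\tau}-g^{\pi+i\tau}\big|^p\,d\nu(\tau)\,d\mu\Big)^{1/p},\tag{10}$$

where $0^{\pi+i\tau}=0$. By homogeneity this does not depend on $\mu$. On the measures dominated by $\mu$ it is a distance in $L_p(\mu\otimes\nu)$.

**Theorem 3.** Let $0<\pi\le1$, and suppose that $\varrho\le D_\phi^\pi\le L\varrho$ for some metric $\varrho$ on $\mathbb P$ and some constant $L$. Then there is a finite measure $\nu$ such that

$$\Delta_\nu\le D_\phi^\pi\le80L\,\Delta_\nu\quad\text{on }\mathbb P.$$

In particular, if $D_\phi^{1/2}$ is a metric, then it is within the factor 80 of a Hilbertian metric.

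**Example 5.** The factor cannot be replaced by 1. Let $\phi(t)=(1-\sqrt t)^2$ on $[\frac14,4]$, continued by the tangents $\frac12-t$ and $\frac t2-1$. Then (6) holds for $\pi=1/2$, so $D_\phi^{1/2}$ is a metric.

If this metric were Hilbertian, then $d^{1/2}$ would be Hilbertian by Theorem A.1. The matrix of $-\partial_x\partial_yd$ at the points $1,3,9$ would then be a limit of Gram matrices of increments. But $-\partial_x\partial_yd=\frac12(xy)^{-1/2}$ for $\frac14<x/y<4$, and it vanishes for $x/y\notin[\frac14,4]$. After rescaling rows and columns, the matrix has rows $(1,1,0)$, $(1,1,1)$, $(0,1,1)$ and determinant $-1$.

In the proofs we write $\tilde\phi(t)=\phi(t)+\kappa|t-1|$, so that $\phi\le\tilde\phi\le2\phi$.

*Proof of Theorem 1.* **(i)** If $h(D_\phi)$ is a metric and $h$ is strictly increasing, then $D_\phi$ is symmetric. Necessity thus follows from Theorems A.1 and A.2.

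Conversely, let $\phi^*=\phi$ and scale $\phi$ so that $2\phi(0)=1$. Then $d$ is continuous on $[0,\infty)^2$ and positive off the diagonal. Fix $\eta>0$. On the compact set of nonnegative triples with $x+y+z=1$ and $d(x,z)\ge d(x,y)+\eta$ we have $y\ne z$, so $d(y,z)$ is bounded away from zero there. By homogeneity there is $C_\eta>0$ with

$$d(x,z)\le d(x,y)+C_\eta\,d(y,z)+\eta(x+y+z)\qquad\text{for }x,y,z\ge0.$$

Integration gives

$$D_\phi(P,R)\le D_\phi(P,Q)+w\big(D_\phi(Q,R)\big),\qquad w(b)=\inf_{\eta>0}(C_\eta b+3\eta).\tag{11}$$

The function $W(b)=\min\{1,b+w(b)\}$ maps $[0,1]$ into itself. It is continuous, concave and nondecreasing, and $W(0)=0$. Let $W^k$ be its $k$-th iterate, with $W^0(b)=b$, and put

$$h=\sum_{k\ge0}2^{-k}W^k .$$

Then $h$ is continuous, concave and strictly increasing on $[0,1]$, with $h(0)=0$ and $h\circ W\le2h$. Extend it to $[1,\infty)$ by the constant $h(1)$. For $0\le b\le a\le1$, concavity gives

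$$h(a+w(b))-h(a)\le h(b+w(b))-h(b)=h(W(b))-h(b)\le h(b).$$

By symmetry we may assume $D_\phi(Q,R)\le D_\phi(P,Q)$ in (11), and the triangle inequality follows.

**(ii)** $1\Rightarrow2$. Powers of a metric with exponents below 1 are metrics, so we may assume $\pi\le1$. By (i), $\phi^*=\phi$ and $\phi(0)<\infty$. Apply the triangle inequality to $P_{\varepsilon st},P_{\varepsilon s},P_\varepsilon$, divide by $\varepsilon^\pi$ and let $\varepsilon\downarrow0$. Theorem A.1 yields

$$\tilde\phi(st)^\pi\le\tilde\phi(s)^\pi+s^\pi\tilde\phi(t)^\pi\qquad\text{for }s,t\in[0,1].\tag{12}$$

Taking $s=t$ gives $\phi(t^2)\le2^p\tilde\phi(t)\le2^{p+1}\phi(t)$. Taking $t=0$ gives

$$\tilde\phi(s)\ge\tilde\phi(0)(1-s^\pi)^p\ge\tilde\phi(0)(1-ps^\pi).$$

Hence $\phi(0)-\phi(s)\le\tilde\phi(0)-\tilde\phi(s)\le p\,\tilde\phi(0)s^\pi$.

$2\Rightarrow3$. The logarithm of the ratio in (6) is locally Lipschitz on $(0,1)$. Its derivative is nonpositive exactly when

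$$\frac{-t\phi'(t)}{\phi(t)}\,(t^{-\pi}-1)\le1.\tag{13}$$

Let $\pi\le\min\{1,\gamma\}$, and let $t$ be a point where $\phi'$ exists. For $t\ge\frac12$, convexity and (8) give

$$-t\phi'(t)\le\frac{\phi(t^2)-\phi(t)}{1-t}\le\frac{C\phi(t)}{1-t},\qquad t^{-\pi}-1\le\pi(t^{-1}-1)\le2\pi(1-t).$$

For $t\le\frac12$ we have $\phi(t)\ge\phi(\frac12)$ and

$$-t\phi'(t)\le\phi(0)-\phi(t)\le Ct^\gamma,\qquad t^{-\pi}-1\le\frac\pi\gamma(t^{-\gamma}-1).$$

So the left side of (13) is at most $\pi C\max\{2,\,1/(\gamma\phi(\frac12))\}$. This is at most 1 for small $\pi$.

$3\Rightarrow1$ is the known implication, recalled in Theorem A.3.

**(iii)** If $\phi$ is differentiable at 1, then $\tilde\phi=\phi$. Thus (9) is necessary by (12), and sufficient by Theorem A.3.

The reduction to three points uses an extreme point argument, similar to that of [9]. Suppose that the triangle inequality fails on some space. By (c) it fails for three probability vectors $(x_j),(y_j),(z_j)$ of finite length, and we may assume $x_j+y_j+z_j>0$ for all $j$. Since

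$$(a^\pi+b^\pi)^p=\inf_{0<\lambda<1}\big[\lambda^{1-p}a+(1-\lambda)^{1-p}b\big],$$

there is $\lambda\in(0,1)$ for which the numbers

$$e_j=\lambda^{1-p}d(x_j,y_j)+(1-\lambda)^{1-p}d(y_j,z_j)-d(x_j,z_j)$$

have a negative sum. Minimize $\sum w_je_j$ over the compact polytope given by $w_j\ge0$ and $\sum w_j(x_j,y_j,z_j)=(1,1,1)$. The minimum is negative and is attained at a vertex, which has at most three nonzero coordinates. By homogeneity of $d$, the probability vectors $(w_jx_j),(w_jy_j),(w_jz_j)$ violate the triangle inequality. $\square$

*Proof of Theorem 2.* **(i)** The implication $3\Rightarrow1$ is contained in Example 1.

Under either condition 1 or condition 2 there are distinct measures at arbitrarily small distance, so $h(0+)=0$. By Theorem A.2, $\phi(0)+\phi^*(0)<\infty$, and hence the function (4) is continuous on $[0,1]^2$. It follows that $x\mapsto P_x$ is continuous with respect to $\varrho$, and so is a homeomorphism of $[0,1]$ onto the segment in (d). Moreover, the map $R\mapsto P_{R(A)}$ does not increase $\varrho$.

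$1\Rightarrow2$. Applying this map to (5), we see that the segment is itself intrinsic. Being compact, it has exact midpoints, so its endpoints are joined by a geodesic [2, Section 2.4].

$2\Rightarrow3$. *Step 1: a functional equation.* Let $P_0,P_1$ be the given pair. The map $R\mapsto P_{R(A)}$ fixes $P_0,P_1$ and does not increase distances. It therefore sends the given geodesic to a geodesic from $P_0$ to $P_1$ within the segment. This geodesic must run monotonically through the whole segment. Hence

$$h(D(x,y))=|\theta(x)-\theta(y)|\qquad\text{for }x,y\in[0,1],\tag{14}$$

where $\theta$ is continuous and strictly increasing, and $\theta(0)=0$.

The function $m(x)=D(0,x)$ is continuous and nondecreasing, maps $[0,1]$ onto the range in (a), and satisfies $h\circ m=\theta$. So $m$ is strictly increasing, and $h=\theta\circ m^{-1}$ is continuous and strictly increasing. In particular $D$ is symmetric, and $\phi^*=\phi$ by Theorem A.1.

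*Step 2: $\phi$ is a Matusita function.* Fix $t\in(0,1)$ and put $s=\tilde\phi(t)/\tilde\phi(0)$. By (b) and convexity, $0<s\le1-t$. Let $\pi(t)\in(0,1]$ be the unique solution of

$$t^{\pi(t)}+s^{\pi(t)}=1 .\tag{15}$$

Put $s_\varepsilon=m^{-1}(D(\varepsilon t,\varepsilon))/\varepsilon$. By Theorem A.1, $m(x)\sim\tilde\phi(0)x$ as $x\downarrow0$ and $D(\varepsilon t,\varepsilon)\sim\tilde\phi(t)\varepsilon$ as $\varepsilon\downarrow0$. Hence $s_\varepsilon\to s$. Equation (14) gives

$$\theta(\varepsilon)=\theta(\varepsilon t)+\theta(\varepsilon s_\varepsilon).$$

For $\beta>0$, the function $U(\varepsilon)=\theta(\varepsilon)/\varepsilon^\beta$ therefore satisfies

$$U(\varepsilon)=t^\beta U(\varepsilon t)+s_\varepsilon^\beta U(\varepsilon s_\varepsilon).$$

Let $\beta<\pi(t)$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, the numbers $s_\varepsilon$ stay in a compact subset of $(0,1)$ and $t^\beta+s_\varepsilon^\beta\ge1$. Then one of $U(\varepsilon t)$ and $U(\varepsilon s_\varepsilon)$ is at most $U(\varepsilon)$. Iterating from $\varepsilon_0$, we obtain a sequence $\varepsilon_j\downarrow0$ with $\inf_j\varepsilon_{j+1}/\varepsilon_j>0$ along which $U$ is bounded. As $\theta$ is monotone, $U$ is bounded on all of $(0,\varepsilon_0]$.

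If $\beta>\pi(t)$, then $t^\beta+s_\varepsilon^\beta\le1$ for small $\varepsilon$, so one of the two values is at least $U(\varepsilon)$. The same iteration shows that $U$ is bounded away from zero near 0. The two bounds together give

$$\pi(t)=\lim_{\varepsilon\downarrow0}\frac{\ln\theta(\varepsilon)}{\ln\varepsilon}.$$

The right side does not depend on $t$. Denoting it by $\pi$, we obtain from (15)

$$\tilde\phi(t)=\tilde\phi(0)(1-t^\pi)^p\qquad\text{for }0\le t\le1.\tag{16}$$

If $\pi=1$, then $\phi(t)=c|t-1|$ and $D(x,y)=2c|x-y|$. Now (14) gives $\theta(y)-\theta(x)=\theta(y-x)$ for $x\le y$. So $\theta$ and $h$ are linear, and $\varrho=c'V$.

If $\pi<1$, differentiating (16) from the left at 1 shows that $\kappa=0$. After scaling, $\phi(t)=|1-t^\pi|^p$ with $p>1$.

*Step 3: if $p>1$, then $p=2$.* The curve $\Gamma(x)=(x^\pi,(1-x)^\pi)$ is a quarter of the unit circle in the plane with the $\ell_p$-norm. With $H(r)=h(r^p)$, equation (14) reads

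$$|\theta(x)-\theta(y)|=H\big(\|\Gamma(x)-\Gamma(y)\|_p\big).$$

The monotone function $\theta$ is differentiable at some point of $(0,1)$. Since $\Gamma'\neq0$, it follows that $H(r)/r$ has a finite limit $a$ as $r\downarrow0$. Then $\theta'=a\|\Gamma'\|_p$ throughout $(0,1)$, so $a>0$ and $\theta/a$ is the $\ell_p$ arc length. Consequently, for every arc of $\Gamma$ with chord length $r$, the excess of the arc length over $r$ equals the same number

$$E(r)=H(r)/a-r.$$

We compute its order as $r\downarrow0$ in two ways.

First take the arc from $(0,1)$ to $(u,v(u))$, where $v(u)=(1-u^p)^{1/p}$, and put $q=p(p-1)$. As $u\downarrow0$ we have $|v'(u)|\sim u^{p-1}$ and $1-v(u)\sim u^p/p$. The arc length and the chord length are therefore

$$u+\frac{1+o(1)}{p(q+1)}\,u^{q+1}\qquad\text{and}\qquad u+\frac{1+o(1)}{p\cdot p^{p}}\,u^{q+1}.$$

Bernoulli's inequality gives $p^p>1+p(p-1)=q+1$. Hence $E(r)\asymp r^{q+1}$ for small $r$.

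Next write the middle part of the curve as $(b(z)+z,\ b(z)-z)$. Implicit differentiation of $(b+z)^p+(b-z)^p=1$ shows that $b$ is smooth and even near 0, with $b''(0)=-(p-1)/b(0)\ne0$. The arc $|z|\le w$ has chord length $r=2^{1+\pi}w$, and its speed is

$$\big((1+b')^p+(1-b')^p\big)^{1/p}=2^\pi\Big(1+\frac{p-1}2\,b'^2+O(b'^4)\Big).$$

Integrating over $|z|\le w$, we get $E(r)\asymp r^3$ for small $r$.

Thus $p(p-1)=2$, that is, $p=2$. Then $\Gamma$ is a Euclidean quarter circle, and $H(r)=2a\arcsin(r/2)$ for $0\le r\le\sqrt2$. This determines $h$ on the whole range of $D_\phi$ and gives $\varrho=aF$.

**(ii)** Let $\phi(t)\asymp(1-t)^p$ with $p\geq1$. Since $1-t\asymp1-t^\pi$ on $[0,1]$, we have $D_\phi^\pi\asymp M_\pi$. The points of the segment from $f^\pi$ to $g^\pi$ in $L_p(\mu)$ are nonnegative and have norm at least $\frac12$. On such points the radial projection to the unit sphere is 4-Lipschitz. So the length metric generated by $M_\pi$ lies between $M_\pi$ and $4M_\pi$.

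Conversely, let $\varrho\le h(D_\phi)\le L\varrho$ with $\varrho$ intrinsic. Put $\omega(\delta)=\phi(1-\delta)$. Fix $0<\varepsilon\le\frac14$ and $N=2^j$, $j\ge0$, and let $\sigma_\varepsilon=h(D(\varepsilon,2\varepsilon))$.

For $x<y$ we have $d(x,y)=y\,\omega((y-x)/y)$, and $y\,\omega(c/y)$ is nonincreasing in $y$ by convexity. Thus every interval $[x,y]\subset[\varepsilon,2\varepsilon]$ of length $\varepsilon/N$ satisfies

$$2\varepsilon\,\omega\big(\tfrac1{2N}\big)\le D(x,y)\le2\varepsilon\,\omega\big(\tfrac1N\big).\tag{17}$$

Dividing $[\varepsilon,2\varepsilon]$ into $N$ equal parts and using the triangle inequality for $\varrho$, we get

$$\sigma_\varepsilon\le LN\,h\big(2\varepsilon\,\omega(\tfrac1N)\big).$$

On the other hand, repeated use of (5) gives a chain $R_0=P_\varepsilon,R_1,\dots,R_N=P_{2\varepsilon}$ whose steps have $\varrho$-length at most $2\sigma_\varepsilon/N$. The $N$ intervals with endpoints $R_{k-1}(A)$ and $R_k(A)$ cover $[\varepsilon,2\varepsilon]$. One of them therefore contains a subinterval of $[\varepsilon,2\varepsilon]$ of length $\varepsilon/N$. By convexity, $D(x,y)$ does not decrease when the interval $[x,y]$ is enlarged. So (d) and (17) give

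$$h\big(2\varepsilon\,\omega(\tfrac1{2N})\big)\le2L\sigma_\varepsilon/N .$$

By monotonicity, the last two bounds imply

$$h(2\varepsilon\,\omega(\delta))\asymp\delta\,\sigma_\varepsilon\qquad\text{uniformly in }0<\varepsilon\le\tfrac14,\ \ 0<\delta\le\tfrac12 .$$

Put $G(v)=h(v\,\omega(\frac12)/2)$ for $0<v\le1$, and let $w=\omega(\delta)/\omega(\frac12)$, which ranges over $(0,1]$. Taking $\varepsilon=v/4$, we obtain $G(vw)\asymp\delta\,G(v)$. In particular $G(w)\asymp\delta$, and so $G(vw)\asymp G(v)G(w)$.

Thus $\Lambda(x)=\ln G(e^{-x})$ is additive on $[0,\infty)$ up to a bounded error. As in Hyers [11], the limit of $2^{-k}\Lambda(2^kx)$ exists, is additive, and differs from $\Lambda$ by a bounded function. It is also nonincreasing, so it equals $-\pi x$ for some $\pi\ge0$. Hence

$$\omega(\delta)^\pi\asymp G(w)\asymp\delta\qquad\text{for }0<\delta\le\tfrac12 .$$

This forces $\pi>0$, and $\omega(\delta)\le\delta\omega(1)$ forces $\pi\le1$. On $[\frac12,1]$ the function $\omega$ lies between positive constants, so $\omega(\delta)\asymp\delta^p$ on $[0,1]$. $\square$

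*Proof of Theorem 3.* We first show that the Kafka condition is necessary up to a constant factor. We then write $\phi$, up to constants, as a mixture of truncated Matusita functions. Mixtures of truncations are a familiar device for embeddings into $L_p$; compare [1, 16].

On $[0,1]$ let $\phi^+=\max\{\phi,\phi^*\}$ and $\phi^-=\min\{\phi,\phi^*\}$. Both are nonincreasing. For $0<t<1$, apply the triangle inequality for $\varrho$ along the chain $P_{\varepsilon t^j}$, $j=0,\dots,k$. Using the symmetry of $\varrho$ and Theorem A.1, we get

$$\phi^+(t^k)^\pi\le L\sum_{j<k}\big(2t^j\phi^-(t)\big)^\pi\le2L\,\phi^-(t)^\pi\,\frac{1-t^{k\pi}}{1-t^\pi}.$$

Given $0<s\le t$, take the least $k\ge1$ with $t^k\le s$. Then $t^k\ge s^2$, so $1-t^{k\pi}\le2(1-s^\pi)$. Therefore

$$\frac{\phi^+(s)}{(1-s^\pi)^p}\le(4L)^p\,\frac{\phi^-(t)}{(1-t^\pi)^p}\qquad\text{for }0\le s\le t<1,\tag{18}$$

where the cases with $s=0$ follow by taking limits.

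Introduce the variable $u=(1-t^\pi)^p\in[0,1]$ and write $\Phi^\pm(u)=\phi^\pm(t)$. These functions are nondecreasing, and (18) gives

$$\Phi^+(v)\le(4L)^p\,(1+v/u)\,\Phi^-(u)\qquad\text{for }0<u\le1,\ \ 0\le v\le1 .$$

The right side is affine in $v$. So the least concave majorant $\Psi$ of $\Phi^+$ satisfies

$$\Phi^+\le\Psi\le2(4L)^p\,\Phi^-\le(8L)^p\,\Phi^-.\tag{19}$$

The function $\Psi$ is concave, takes its maximum at 1, and has $\Psi(0+)=\Psi(0)=0$. Integrating its nonincreasing derivative, we obtain a finite measure $\lambda$ on $(0,1]$ with

$$\Psi(u)=\int\min\{1,u/v\}\,d\lambda(v).$$

Let $\nu_0$ be the $\lambda$-mixture of the uniform probability distributions on the intervals $[0,\pi v^{-\pi}]$. Apply Theorem A.4 with $r=t^\pi$ and $T=v^{-\pi}$, noting that $\min\{1,T(1-r)\}^p=\min\{1,u/v\}$. Together with (19), this gives

$$5^{-p}\phi^+(t)\le\int|1-t^{\pi+i\tau}|^p\,d\nu_0(\tau)\le(16L)^p\phi^-(t)\qquad\text{for }0\le t\le1 .$$

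Put $t=\min\{f,g\}/\max\{f,g\}$, multiply by $\max\{f,g\}$ and integrate over $\{f+g>0\}$. Since $d(f,g)/\max\{f,g\}$ lies between $\phi^-(t)$ and $\phi^+(t)$, the result is

$$\tfrac15D_\phi^\pi\le\Delta_{\nu_0}\le16L\,D_\phi^\pi .$$

It remains to take $\nu=(16L)^{-p}\nu_0$. $\square$

## APPENDIX

This section proves the auxiliary results used above.

**Theorem A.1.** For $x,y\ge0$,

$$\lim_{\varepsilon\downarrow0}\frac{D(\varepsilon x,\varepsilon y)}{\varepsilon}=d(x,y)+\kappa|x-y|,$$

and the limit lies between $d(x,y)$ and $2d(x,y)$. In particular, if the function $D$ is symmetric, then $\phi^*=\phi$.

*Proof.* The first term of (4) equals $\varepsilon\,d(x,y)$. By (2) we have $\phi(1+u)=\kappa|u|+o(|u|)$, so the second term equals $\kappa\varepsilon|x-y|+o(\varepsilon)$. The bounds follow from $\phi(t)\ge\kappa|t-1|$. For the last assertion, compare the pairs $(t,1)$ and $(1,t)$. $\square$

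The next statement is Csiszár's boundedness condition [4], in the form needed here.

**Theorem A.2.** If $h$ is nondecreasing, $h(0+)=0$ and $h(D_\phi)$ is a metric on $\mathbb P$, then $\phi(0)+\phi^*(0)<\infty$.

*Proof.* Replacing $\phi$ by $\phi^*$ leaves the metric unchanged, so it suffices to exclude $\phi(0)=\infty$. Since $\phi$ is Lipschitz on $[\frac12,2]$, there is $C$ with $d(1-x,1-y)\le C|x-y|$ for $0\le x,y\le\frac12$.

Suppose that $\phi(0)=\infty$. Given $0<s<\frac12$, choose $t\in(0,1)$ with $\phi(t)\ge(1+\phi(s))/s$, and put $\varepsilon=1/\phi(t)\le s$. Then

$$D(\varepsilon st,\varepsilon s)\le(1+C)s,\qquad D(\varepsilon s,\varepsilon)\le(1+C)s,\qquad D(\varepsilon st,\varepsilon)\ge\varepsilon\phi(st)\ge1 .$$

Hence $h(1)\le2h((1+C)s)$, and letting $s\downarrow0$ gives $h(1)=0$. But then distinct measures $P_x,P_y$ with $x,y$ near $\frac12$ are at distance zero, a contradiction. $\square$

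**Theorem A.3** ([12]; see also [5]). Let $\phi^*=\phi$ and $0<\pi\le1$. Condition (6) implies $\phi(0)<\infty$ and (9). These two properties in turn imply that $D_\phi^\pi$ is a metric.

*Proof.* Under (6), the function $k(t)=\phi(t)^\pi/(1-t^\pi)$ is nondecreasing on $(0,1)$. So $\phi(0)<\infty$, and for $s,t\in(0,1)$,

$$\phi(st)^\pi=k(st)\big[(1-s^\pi)+s^\pi(1-t^\pi)\big]\le\phi(s)^\pi+s^\pi\phi(t)^\pi .$$

The boundary cases follow by continuity.

By homogeneity, (9) says that $d(x,z)^\pi\le d(x,y)^\pi+d(y,z)^\pi$ for $x\le y\le z$. By convexity $d(x,z)$ is the largest of the three values, so $d^\pi$ is a metric on $[0,\infty)$. Minkowski's inequality in $L_p(\mu)$ completes the proof. $\square$

**Theorem A.4.** For $p\ge1$, $T\ge1$ and $0\le r\le1$,

$$\tfrac15\min\{1,T(1-r)\}\le\Big(\frac1T\int_0^T|1-r^{1+i\tau}|^p\,d\tau\Big)^{1/p}\le2\min\{1,T(1-r)\}.$$

*Proof.* The cases $r=0$ and $r=1$ are immediate. For the upper bound, note that $|1-r^{1+i\tau}|\le2$, and that the derivative of $r^{1+i\tau}$ in $r$ has modulus $|1+i\tau|\le2T$.

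For the lower bound, we may take $p=1$ by Jensen's inequality [10]. With $\ell=\ln(1/r)\ge1-r$ we have

$$|1-r^{1+i\tau}|^2=(1-r)^2\cos^2(\tau\ell/2)+(1+r)^2\sin^2(\tau\ell/2)\ge\sin^2(\tau\ell/2).$$

So it suffices to bound from below the mean of $|\sin|$ over $[0,a]$, where $a=T\ell/2$. If $a\le1$, then $\sin x\ge\frac45x$ on this interval, and the mean is at least $\frac25a=\frac15T\ell$. If $a\ge1$, the mean is at least that of $\sin^2$, which equals $\frac12-\frac{\sin2a}{4a}\ge\frac14$. $\square$
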